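# Blind Deconvolution on Graphs: Exact Recovery of Every Invertible Filter from Logarithmically Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the joint recovery of a graph filter and its sparse inputs from $P$ outputs on an $N$-node undirected graph. For Bernoulli-Gaussian inputs of density $\theta$, the guarantee of Ye and Mateos requires $\theta\le 0.324$ and a filter close to a known reference, with a tolerance that depends on the graph. We remove these restrictions. On every connected graph, for every invertible filter and every $\theta\in(0,1)$, a new estimator is exact with probability $1-\delta$ once $P\ge C\log(8N/\delta)/(\theta(1-\theta)^2)$, where $C$ is an absolute constant. No incoherence, spectral gap or condition number enters. The cost is polynomial for positive frequency responses of any order, and $3^L$ times a polynomial for arbitrary invertible filters of order $L$. We also show that the worst-case sample complexity is of order $\log(N/\delta)/(\theta(1-\theta))$. The estimator is therefore sample-optimal whenever $\theta$ is bounded away from one.

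## 1. Introduction

Infections, opinions and heat spread along the edges of a network, and what one measures is usually the state of the nodes after the spreading has taken place. Graph signal processing (GSP) describes the linear versions of these processes by graph filters, which are polynomials in a matrix that encodes the topology. Locating the origin of a process then amounts to undoing a filter that is itself unknown.

**Problem description.** We observe $Y=H_0X_0\in\mathbb R^{N\times P}$, where $H_0$ is an invertible filter on a known graph and $X_0$ is a sparse random matrix. We ask for which graphs, filters and sparsity levels both factors can be found exactly, and how large $P$ must be.

**Related work and contributions.** Segarra et al. [4] approached this problem by matrix lifting. Ye, Shafipour and Mateos [3] adapted the inverse-filter linear program of Wang and Chi [5]. They also noted, using [6], that order $N\log N$ signals give identifiability when $1/N<\theta<1/4$. The closest result to ours is the exact recovery theorem of Ye and Mateos [1, Theorem 1] for that linear program. It needs $\theta\le0.324$, a sample size growing at least like $\theta^{-3}$, and a filter near a reference chosen in advance. Later papers treat perturbed graphs [2], unrolled solvers [7] and alternating minimization [8].

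For circulant convolution, nonconvex methods handle arbitrary invertible filters, with sample bounds polynomial in $N$ and in the condition number [9, 10]. Dictionary learning [11] ignores the graph and needs $P\ge N$.

We prove exact recovery from $O(\log N)$ signals, at any fixed density, assuming only connectivity and invertibility (Theorem 1). We also determine the worst-case sample complexity up to an absolute constant (Theorem 2). The estimator differs from the one in [1], which can fail on a two-tap filter however many signals are available (Proposition 1).

Several ingredients are borrowed. The off-diagonal part of a graph filter appears in the analysis of [1], and whitening is used in [9, 10]. Our multiplicative update is related to the relative gradient of Cardoso and Laheld [12]. Thresholding on fresh batches is familiar from sparse coding [13, 14]. The new ingredients are a projection whose bounds do not depend on the graph (Proposition 2), and node-wise thresholds that track the error using batches whose size does not depend on $N$ (Proposition 3).

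Section 2 states the problem, Section 3 gives the estimator, Section 4 gives the guarantees, and Section 5 concludes. Proofs are in the appendices.

*Notation:* The symbol $\circ$ is the entrywise product. Quotients and scalar functions of vectors are also entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, $\|\cdot\|_{1,1}$ for the sum of absolute entries, and $\|\cdot\|_0$ for the number of nonzero entries. Matrices carry the Frobenius inner product, $^*$ denotes the adjoint, and $e_i$ is a coordinate vector. The absolute constant $C$ may change from line to line. Throughout, $\delta\in(0,1)$ and
$$\bar\theta:=1-\theta,\qquad q:=\log(8N/\delta).$$

## 2. Preliminaries and Problem Statement

### 2.1. Graph signal processing background

The graph-shift operator $S\in\mathbb R^{N\times N}$, $N\ge2$, is a symmetric matrix whose nonzero off-diagonal entries mark the edges. Fix a decomposition $S=V\operatorname{diag}(\lambda)V^\top$ with $V=[v_1,\dots,v_N]$ orthogonal. Repeated eigenvalues are allowed. Let
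$$\mathcal P(w):=V\operatorname{diag}(w)V^\top,$$
let $\mathcal M(w)$ be $\mathcal P(w)$ with its diagonal set to zero, and let $\mathcal L:=\{\mathcal M(w):w\in\mathbb R^N\}$. Since $\sum_kV_{ik}^2=1$,
$$\|\mathcal M(w)e_i\|^2=\sum_kV_{ik}^2w_k^2-\Big(\sum_kV_{ik}^2w_k\Big)^2=\frac12\sum_{k,l}V_{ik}^2V_{il}^2(w_k-w_l)^2.\tag{1}$$

### 2.2. Graph-filter models of network diffusion

A filter of order $L$ is $H_0=\sum_{l<L}h_lS^l=\mathcal P(\tilde h_0)$. Its frequency response is $\tilde h_0=\Psi_Lh$, where $(\Psi_L)_{kl}=\lambda_k^{l}$ for $0\le l<L$. Heat kernels $e^{-\alpha S}$ have positive responses, as do the PageRank-type filters $(I-\alpha S)^{-1}$ with $\|\alpha S\|<1$.

**Assumption 1.** The graph is connected, and $\tilde h_0$ has no zero entry.

Write $\tilde g_0:=1/\tilde h_0$. If $\mathcal P(w)=\operatorname{diag}(d)$, commutation with $S$ gives $S_{ij}(d_i-d_j)=0$. Connectivity therefore implies
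$$\mathcal M(w)=0\iff w\text{ is constant}.\tag{2}$$

### 2.3. Problem formulation

**Definition 1 (Bernoulli-Gaussian model).** The entries of $X_0$ are $\Omega_{ip}\gamma_{ip}$, where $\Omega_{ip}\sim\text{Bernoulli}(\theta)$ and $\gamma_{ip}\sim\text{Normal}(0,1)$ are all independent.

This is the model of [1], with its factor $\theta^{-1/2}$ absorbed into the filter.

**Definition 2 (Exact recovery).** An estimate $\hat g$ is *exact* if $\mathcal P(\hat g)H_0=\alpha J$ for some $\alpha\ne0$ and some signed permutation matrix $J$. The recovered sources are then $\mathcal P(\hat g)Y=\alpha JX_0$.

Such a $J$ equals $\mathcal P(t)$ for some $t\in\{\pm1\}^N$. The ambiguity is inherent (cf. [3]): the pair $(H_0J,JX_0)$ produces the same $Y$, and $JX_0$ is again Bernoulli-Gaussian. If $\hat g$ has the signs of $\tilde h_0$, exactness means that $\hat g$ is a multiple of $\tilde g_0$.

## 3. Adaptive Inverse Filtering for Invertible Graph Filters

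### 3.1. Limits of the linear programming formulation

The estimator of [1] is
$$\min_{\tilde g}\|\mathcal P(\tilde g)Y\|_{1,1}\quad\text{s. to }\ r^\top\tilde g=r^\top\tilde g_0,\tag{3}$$
with $r=\mathbf 1$ unless prior information is available. For $r=\mathbf 1$ and $\mathbf 1^\top\tilde g_0=N$, its recovery condition, as restated in [2, Theorem 1], is
$$\|\tilde g_0-\mathbf 1\|\le d_0,\qquad\text{where } d_0<(1-2\theta)\sqrt{(1-\|\tilde U\|^2)/\theta}.\tag{4}$$
Here $\tilde U=(V\circ V)(I-\mathbf 1\mathbf 1^\top/N)$, and $d_0$ approaches the displayed bound as the tolerance parameters of [1] tend to zero. Thus the root-mean-square deviation of $\tilde g_0$ from a flat response must be below $(\theta N)^{-1/2}$. Some restriction on the filter is unavoidable for (3).

**Proposition 1.** *Let $r=\mathbf 1$. Suppose $\tilde g_0$ is positive and has an entry of size at least $\mathbf 1^\top\tilde g_0/2$. For every graph and every $P$, the probability that $\tilde g_0$ solves (3) is at most $12/\sqrt{\theta N}$.*

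*Proof.* See Appendix C.

If $A$ is the adjacency matrix of a connected graph, this applies to $H_0=I-\alpha A$ with $\alpha$ slightly below $1/\lambda_{\max}(A)$.

The arXiv text of [1] prints the radius in (4) as $Nd_0$, but that version cannot hold. On the hypercube with its Hadamard eigenbasis, $\tilde U=0$, so one can take $d_0>1$ at $\theta=0.01$. Every positive filter would then qualify, contradicting Proposition 1. We therefore compare with (4).

### 3.2. A projection with graph-independent bounds

A trial inverse filter turns $y=H_0x$ into $z=\mathcal P(w)x$. Wherever $x_i=0$, we have $z_i=(\mathcal M(w)x)_i$. Correlating the small entries of $z$ with $z$ thus gives a noisy estimate of $\mathcal M(w)$, which by (2) is the matrix to be driven to zero. The following map denoises this estimate, even when the noise is spread unevenly over the nodes.

**Proposition 2.** *For every orthogonal $V$ there is a linear map $\Pi:\mathbb R^{N\times N}\to\mathcal L$, equal to the identity on $\mathcal L$, such that for all $\xi\in\mathbb R^N$ and $B\in\mathbb R^{N\times N}$,*
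$$\sum_{j=1}^N\|\Pi(\xi e_j^\top)\|_F^2\le600\|\xi\|^2,\qquad\|\Pi(B)\|_F^2\le600\|B\|_F^2.\tag{5}$$

*Proof.* See Appendix A.1.

Each inequality bounds the operator norm of a matrix that is linear in $\Pi$, and the proof gives both with slack. So $\Pi$ is obtained from a strictly feasible semidefinite program of polynomial size, solved once per graph.

### 3.3. Algorithm

Let $K\ge15$ be a sufficiently large absolute constant, and set
$$\varepsilon=\frac{\bar\theta}{2K^2},\qquad\kappa^2=\frac{K^3}{\bar\theta},\qquad n=\Big\lceil\frac{K^6}{\theta\bar\theta^2}\Big\rceil,\qquad P_0=\Big\lceil\frac{20q}{\theta\varepsilon^2}\Big\rceil,$$
$$P_1=\Big\lceil\frac{2400q}{\theta\bar\theta}\Big\rceil,\qquad\vartheta=\frac{\delta}{8N\theta P_1},\qquad T=\Big\lceil\frac32\log_2\frac{8N\theta\bar\theta P_1}{\delta}\Big\rceil.$$
For $z\in\mathbb R^N$, define a map $F_z:\mathbb R^N\to\mathcal L$ and its damped version by
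$$F_z\xi:=\Pi(\xi z^\top),\qquad\bar F_z:=(I+\kappa^{-2}F_zF_z^*)^{-1}F_z.$$

**Algorithm 1.** The input is $Y$, $S$, $V$, $\theta$, $\delta$, and either a list $\mathcal S\subseteq\{\pm1\}^N$ or the order $L$. Steps 1–3 take disjoint batches from the first $\lfloor P/2\rfloor$ signals. The same batches serve every $s\in\mathcal S$.

1. *Magnitudes.* From $P_0$ signals, compute $b_k=\big(\sum_p(v_k^\top y_p)^2/(\theta P_0)\big)^{1/2}$.

2. *Signs.* If $L$ is given, let $\mathcal S$ consist of those $s$ for which some $h\in\mathbb R^L$ satisfies
$$e^{-\varepsilon}\le s_k(\Psi_Lh)_k/b_k\le e^{\varepsilon},\qquad k=1,\dots,N.\tag{6}$$
Build this list by extending feasible prefixes of $s$ one entry at a time.

3. *Refinement.* For each $s\in\mathcal S$, start from $u=0$ and $\tau=2\varepsilon\mathbf 1$. Write $z_p=\mathcal P(s\circ e^u/b)y_p$, always with the current $u$. Perform $T$ rounds of (a) and (b), followed by (c).

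   (a) On $n$ new signals, let $\psi_{ip}=z_{ip}\mathbb 1\{|z_{ip}|\le K\tau_i\}$ and compute
   $$\hat M=\frac1{n\theta\bar\theta}\sum_p\bar F_{z_p}\psi_p,\qquad u'\in\operatorname*{argmin}_{v\in[-\varepsilon,\varepsilon]^N}\|\mathcal M(v-u)+\hat M\|_F.$$
   Set $\tau_i\leftarrow\min\{\tau_i+\|\mathcal M(u'-u)e_i\|,2\varepsilon\}$, and then $u\leftarrow u'$.

   (b) On $n$ new signals, average $\min\{z_{ip}^2/\tau_i^2,1\}$ over $p$. If the average exceeds $\theta(1+\bar\theta/4)$, set $\tau_i\leftarrow\min\{16\tau_i,2\varepsilon\}$. Otherwise set $\tau_i\leftarrow\tau_i/16$.

   (c) On $P_1$ new signals, solve for $\tilde g$ the linear equations $(\mathcal P(\tilde g)y_p)_i=0$, over all $(i,p)$ with $|z_{ip}|\le\vartheta$. If the solutions form a line spanned by a vector without zero entries, keep that vector as a candidate. If $L$ is given, also require $1/\tilde g\in\operatorname{range}\Psi_L$.

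4. *Selection.* Let $Y'$ hold the last $\lceil P/2\rceil$ signals. Return a candidate minimizing $\|\mathcal P(\tilde g)Y'\|_0$.

The algorithm reports failure if some $b_k$ is zero or there is no candidate.

## 4. Recovery Guarantees

### 4.1. Exact recovery conditions

We work in exact arithmetic and measure cost by arithmetic operations and calls to convex programs of polynomial size.

**Theorem 1 (Exact recovery).** *Let $Y=H_0X_0$ satisfy Assumption 1, with $X_0$ Bernoulli-Gaussian and $\theta\in(0,1)$. Suppose*
$$P\ge\frac{C\log(8N/\delta)}{\theta(1-\theta)^2}.\tag{7}$$
*Then Algorithm 1 is exact with probability at least $1-\delta$ in each of the following cases.*

*(i) The given list $\mathcal S$ contains $\operatorname{sign}(\tilde h_0)$. In particular, for a positive response of any order, $\mathcal S=\{\mathbf 1\}$ recovers $\tilde g_0$ and $X_0$ up to a scalar.*

*(ii) Only the order $L$ is given. Step 2 then solves at most $2N3^L$ linear programs, and $|\mathcal S|\le3^L$.*

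*The remaining cost is one semidefinite program, $O(q|\mathcal S|)$ convex quadratic programs, and $|\mathcal S|\operatorname{poly}(N,P)$ operations.*

*Proof.* See Appendix A.

Compared with [1], condition (4) and the quantity $\|\tilde U\|$ have disappeared. The density may be anywhere in $(0,1)$, and the dependence on small $\theta$ improves from $\theta^{-3}$ to $\theta^{-1}$. The sample size depends on neither $L$ nor $|\mathcal S|$, and the cost in (ii) is polynomial for $L=O(\log N)$.

Filters satisfying (4) have fewer than $1/\theta$ negative entries, because each contributes more than one to $\|\tilde g_0-\mathbf 1\|^2$. For fixed $\theta$, case (i) therefore covers them with a list of polynomial size, whatever their order.

Knowledge of $\theta$ can be dispensed with. Run Steps 1–3 for every density on a grid of spacing $\delta/(NP)$ for which the batches fit, and pool the candidates before Step 4. The nearest grid point changes the law of $X_0$ by at most $\delta$ in total variation. After doubling $C$, the failure probability is at most $2\delta$.

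### 4.2. Optimal sample size

**Theorem 2 (Sample complexity).** *Let $X_0$ be Bernoulli-Gaussian with $\theta\in(0,1)$.*

*(i) If $P\ge Cq/(\theta\bar\theta)$, an exhaustive-search estimator is exact with probability at least $1-\delta$ for every graph and filter satisfying Assumption 1.*

*(ii) For each $N\ge3$ there is a connected weighted graph with the following property. Let $\eta>0$ and $\delta\le1/2$. If an estimator is exact with probability at least $1-\delta$ for every filter with response in $[1,1+\eta]^N$, then*
$$P\ge\frac1{4\theta\bar\theta}\log\frac{\lfloor(N-1)/2\rfloor}{2\delta}.$$

*Proof.* See Appendix B.

For $\delta\le1/4$ the bounds agree up to an absolute constant. The worst case here is over graphs and over filters of unrestricted order. Part (ii) holds for filters arbitrarily close to the identity, so the unspecified constant in the sample bound of [1] must itself grow at least like $\log N$.

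## 5. Concluding Summary and Future Work

Connectivity and invertibility suffice for exact blind deconvolution from logarithmically many Bernoulli-Gaussian signals, and this order cannot be improved in general.

Three questions remain. The cost is exponential in $L$ when the signs of the response are unknown. The bound (7) exceeds the optimum by a factor $1/(1-\theta)$, which matters only for very dense inputs. Finally, our analysis is noise-free, and Steps 3(c) and 4 would need robust replacements for noisy data. We have not optimized the constants or tested the method numerically.

## Appendix A. Proof of Theorem 1

We first construct $\Pi$. We then show that each refinement round halves an error potential, and finally that Steps 3(c) and 4 turn a small error into an exact answer.

We use the following fact twice. If $x$ is Bernoulli-Gaussian with $\theta\in(0,1]$ and the $c_{jl}$ are vectors in a Euclidean space, then
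$$\mathbb E\Big\|\sum_{j,l}x_jx_lc_{jl}\Big\|^2\le\theta^2\Big\|\sum_jc_{jj}\Big\|^2+3\theta\sum_{j,l}\|c_{jl}\|^2.\tag{8}$$
Indeed, the mean of the sum is $\theta\sum_jc_{jj}$, and its variance is $(3\theta-\theta^2)\sum_j\|c_{jj}\|^2+\theta^2\sum_{j<l}\|c_{jl}+c_{lj}\|^2$.

### A.1. Construction of the projection

The first lemma says that a large subspace of $\mathcal L$ cannot concentrate on few directions. Its proof uses sampled matrix products, as in [15].

**Lemma 1.** *Let $Q$ be an orthogonal projector of rank $d$ on $\mathbb R^N$. If $\|(I-Q)M\|_F\le\|M\|_F/3$ for all $M$ in a subspace $\mathcal E\subseteq\mathcal L$, then $\dim\mathcal E\le32d$.*

**Proof.** The case $d=0$ is immediate. Otherwise, independently draw $8d$ nodes $i$ with probabilities $p_i=\|Qe_i\|^2/d$, and $8d$ frequencies $k$ with probabilities $p'_k=\|Qv_k\|^2/d$. Let $R$ be the average of the sampled matrices $e_ie_i^\top/p_i$, and $R'$ the average of the sampled matrices $v_kv_k^\top/p_k'$. For every fixed $B$,
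$$\mathbb E\,QRB=QB,\qquad\mathbb E\|QRB-QB\|_F^2\le\frac1{8d}\sum_{i:\,p_i>0}\frac{\|Qe_i\|^2\|e_i^\top B\|^2}{p_i}\le\frac18\|B\|_F^2.$$
The same holds for $BR'Q$ as an estimate of $BQ$. Conditioning on $R'$ shows that $QRMR'Q$ has mean $QMQ$ and variance at most $(\frac18\cdot\frac98+\frac18)\|M\|_F^2$.

Since $M$ is symmetric, $\|M-QMQ\|_F^2\le2\|(I-Q)M\|_F^2$. Hence, for $M\in\mathcal E$,
$$\mathbb E\|M-QRMR'Q\|_F^2\le\Big(\frac29+\frac{17}{64}\Big)\|M\|_F^2\le\frac12\|M\|_F^2.\tag{9}$$

Now observe that
$$e_i^\top\mathcal M(w)v_k=V_{ik}\big(w_k-\mathcal P(w)_{ii}\big).$$
So $R\mathcal M(w)R'$ is a linear function of just $16d$ numbers: the sampled $w_k$ and the sampled $\mathcal P(w)_{ii}$. For every draw, the matrices $QRMR'Q$ with $M\in\mathcal L$ thus lie in a space of dimension at most $16d$.

The squared distances of $m$ orthonormal matrices from such a space sum to at least $m-16d$. Summing (9) over an orthonormal basis of $\mathcal E$ gives $m-16d\le m/2$, where $m=\dim\mathcal E$. ∎

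**Proof of Proposition 2.** Let $\Sigma$ and $\Theta$ be positive semidefinite operators of trace one, on $\mathbb R^N$ and $\mathbb R^{N\times N}$ respectively. Put $\mathcal C(B)=\Sigma B+\Theta(B)$. The maximum of $\operatorname{tr}(\Pi\mathcal C\Pi^*)$ over $(\Sigma,\Theta)$ is the sum of the best constants in the two inequalities (5).

This trace is continuous, convex in $\Pi$, and linear in $(\Sigma,\Theta)$. The maps $\Pi$ fixing $\mathcal L$ form an affine space, and the pairs $(\Sigma,\Theta)$ form a compact convex set. Under these conditions Sion's minimax theorem [16] exchanges the infimum and the maximum. It therefore suffices to find, for each pair, a $\Pi$ with trace at most $595$.

Suppose first that $\Sigma\succ0$. Let $\Pi$ be the generalized least-squares projection, that is, the orthogonal projection onto $\mathcal L$ for the inner product $\langle\cdot,\mathcal C^{-1}\cdot\rangle$. Choose a basis $\{B_k\}$ of $\mathcal L$ that is orthonormal for this inner product and orthogonal for the Frobenius one. With $\mu_k=\|B_k\|_F^2$, we have $\operatorname{tr}(\Pi\mathcal C\Pi^*)=\sum_k\mu_k$.

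For $t>0$, let $d(t)$ and $d'(t)$ count the eigenvalues of $\Sigma$ and $\Theta$ above $t$. Let $Q$ be the corresponding spectral projector of $\Sigma$. We claim that
$$\#\{k:\mu_k>18t\}\le32d(t)+d'(t).\tag{10}$$
If not, the span of these $B_k$ has a subspace of dimension greater than $32d(t)$ on which $(I-Q)M$ is orthogonal to the top $d'(t)$ eigenvectors of $\Theta$. By Lemma 1, this subspace contains an $M$ for which $B=(I-Q)M$ satisfies $\|B\|_F>\|M\|_F/3$. But Cauchy–Schwarz gives
$$\|B\|_F^4=\langle M,B\rangle^2\le\langle M,\mathcal C^{-1}M\rangle\langle B,\mathcal CB\rangle\le\frac{\|M\|_F^2}{18t}\cdot2t\|B\|_F^2,$$
a contradiction. Integrating (10) over $t>0$ yields $\sum_k\mu_k\le18(32+1)=594$.

For singular $\Sigma$, use the projection built from $0.999\Sigma+0.001I/N$. Its trace for the original pair is at most $594/0.999<595$. ∎

### A.2. Contraction of the refinement rounds

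Let $u^\star=\log(b/|\tilde h_0|)$. In this subsection we assume
$$s=\operatorname{sign}(\tilde h_0),\qquad u^\star\in[-\varepsilon,\varepsilon]^N,\tag{11}$$
and the constants $C$ do not depend on $K$. For a state $u\in[-\varepsilon,\varepsilon]^N$, $\tau\in(0,2\varepsilon]^N$, put
$$a=u-u^\star,\quad W=\mathcal P(e^a),\quad M=\mathcal M(e^a),\quad m_i=Me_i,\quad\rho_i=\|\mathcal M(a)e_i\|.$$
Then $z=Wx$ and $\|W-I\|\le4\varepsilon\le0.1$. The function $t\mapsto e^t-t$ is $4\varepsilon$-Lipschitz on $[-2\varepsilon,2\varepsilon]$, so (1) gives
$$\rho_i\le2\varepsilon,\qquad\|m_i-\mathcal M(a)e_i\|\le4\varepsilon\rho_i,\qquad\rho_i/2\le\|m_i\|\le2\rho_i.\tag{12}$$

Given the support $\Omega$ of $x$, the entry $z_i$ is centered Gaussian with variance $\sigma_i^2=\sum_jW_{ij}^2\Omega_j$. If $\Omega_i=0$, then $z_i=m_i^\top x$ and $\sigma_i\le\|m_i\|$. If $\Omega_i=1$, then $\sigma_i\ge0.9$, and so
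$$\Pr(|z_i|\le t\mid\Omega_i=1)\le t\qquad(t>0).\tag{13}$$

Define the potential
$$\phi_i=\phi(\rho_i,\tau_i):=\tau_i+\rho_i^2/\tau_i\ \ge\ 2\rho_i.$$
It increases with $\tau_i$ when $\tau_i\ge\rho_i$. Hence capping a threshold at $2\varepsilon$ never increases it.

**Proposition 3.** *Under (11), conditionally on the current state, one round of (a) and (b) produces a potential with $\mathbb E\|\phi^{\rm new}\|^2\le\|\phi\|^2/4$.*

We treat the two halves of a round in Lemmata 2 and 3.

**Lemma 2.** *The errors $\rho'$ after step (a) satisfy $\mathbb E\|\rho'\|^2\le C\|\phi\|^2/K^2$.*

**Lemma 3.** *Let $(\rho_i,\tau_i)$ be the values entering step (b). If $\rho_i\ge2\tau_i$, the step takes the upward branch with probability at least $1-16^{-4}$. If $\rho_i\le\tau_i/8$, it takes the downward branch with at least that probability.*

**Proof of Lemma 2.** The matrix $\mathcal M(u')$ is the Euclidean projection of $\mathcal M(u)-\hat M$ onto a convex set containing $\mathcal M(u^\star)$. Hence
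$$\|\rho'\|\le\|\hat M-\mathcal M(a)\|_F.$$
We bound the bias and variance of $\hat M$. Write $t_i=K\tau_i$. Since $t_i\le\bar\theta/K$,
$$t_i^3\le\bar\theta\tau_i/K\qquad\text{and}\qquad t_i^3\le K\bar\theta\tau_i^2.$$
By (12) and (13), $\mathbb E\psi_i^2\le\bar\theta\theta\|m_i\|^2+\theta t_i^3$, and therefore
$$\mathbb E\|\psi\|^2\le2K\theta\bar\theta\|\phi\|^2.\tag{14}$$

*Bias from thresholding.* For a standard Gaussian $\gamma$, let $\chi(t)=\mathbb E[\gamma^2\mathbb 1\{|\gamma|\le t\}]$, with $\chi(\infty)=1$. Then $\chi(t)\le t^3/3$ and $1-\chi(t)\le2/t$. Regressing $x_j$ on $z_i$ given $\Omega$ yields
$$\mathbb E[\psi_ix_j]=\theta W_{ij}\Gamma_{ij},\qquad\Gamma_{ij}:=\mathbb E[\chi(t_i/\sigma_i)\mid\Omega_j=1].$$
Separating the cases $\Omega_i=0$ and $\Omega_i=1$, we get
$$\Gamma_{ii}\le t_i^3,\qquad|\Gamma_{ij}-\bar\theta|\le2\bar\theta\|m_i\|/t_i+t_i^3\quad(j\ne i).$$
Thus $\mathbb E[\psi x^\top]=\theta\bar\theta(M+E)$, where row $i$ of $E$ has norm at most
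$$2\|m_i\|^2/t_i+1.1\,t_i^3/\bar\theta\le8\phi_i/K.$$
Because $\Pi M=M$,
$$\frac{\mathbb E F_z\psi}{\theta\bar\theta}-\mathcal M(a)=\big(M-\mathcal M(a)\big)+\Pi\big(M(W-I)+EW\big).$$
By (5) and (12), the Frobenius norm of this matrix is at most $C\|\phi\|/K$.

*Bias from damping.* Write $F_z=\sum_jx_jG_j$, where $G_j\xi=\Pi(\xi e_j^\top W)$. From (5) and $\|W\|\le1.1$,
$$\sum_j\|G_j\xi\|_F^2\le C\|\xi\|^2,\qquad\sum_j\|G_j^*B\|^2=\|(\Pi^*B)W\|_F^2\le C\|B\|_F^2.$$
In particular $\|\sum_jG_jG_j^*\|\le C$. Applying (8) with $c_{jl}=G_jG_l^*B$ gives
$$\mathbb E\|F_zF_z^*B\|_F^2\le C\theta\|B\|_F^2\qquad(B\in\mathcal L).$$

Damping replaces a singular value $\sigma$ by $\sigma/(1+\sigma^2/\kappa^2)$. The new value is at most $\kappa$ and differs from $\sigma$ by at most $\sigma^2/\kappa$. So $\|\bar F_z\|\le\kappa$ and $\|(F_z-\bar F_z)^*B\|\le\|F_zF_z^*B\|_F/\kappa$. For $B\in\mathcal L$ with $\|B\|_F=1$, Cauchy–Schwarz and (14) now give
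$$\frac{|\mathbb E\langle B,(F_z-\bar F_z)\psi\rangle|}{\theta\bar\theta}\le\frac{C\sqrt\theta}{\kappa}\cdot\frac{\sqrt{2K\theta\bar\theta}}{\theta\bar\theta}\,\|\phi\|\le\frac{C\|\phi\|}{K}.$$

*Variance.* The $n$ summands of $\hat M$ are independent, so
$$\mathbb E\|\hat M-\mathbb E\hat M\|_F^2\le\frac{\kappa^2\,\mathbb E\|\psi\|^2}{n\theta^2\bar\theta^2}\le\frac{2K^4\|\phi\|^2}{n\theta\bar\theta^2}\le\frac{2\|\phi\|^2}{K^2}.$$
The three bounds prove the lemma. ∎

**Proof of Lemma 3.** Let $\mu=\mathbb E\min\{z_i^2/\tau_i^2,1\}=\bar\theta\mu_0+\theta\mu_1$, where $\mu_0$ and $\mu_1$ are the means given $\Omega_i=0$ and $\Omega_i=1$. By (13),
$$1-\bar\theta/8\le1-\tau_i\le\mu_1\le1.$$

If $\rho_i\le\tau_i/8$, then $\mu_0\le\theta\|m_i\|^2/\tau_i^2\le\theta/16$. Hence $\mu\le\theta(1+\bar\theta/16)$.

If $\rho_i\ge2\tau_i$, then $\|m_i\|\ge\tau_i$. The function $f(v)=\mathbb E\min\{v\gamma^2,1\}$ is increasing and concave, with $f(0)=0$ and $f(1)=1-\sqrt{2/(\pi e)}>1/2$. The variable $v=\sum_jM_{ij}^2\Omega_j/\|m_i\|^2$ lies in $[0,1]$ and has mean $\theta$. Thus $\mu_0\ge\mathbb Ef(v)\ge\theta/2$, and $\mu\ge\theta(1+3\bar\theta/8)$.

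In both cases $\mu$ lies on the correct side of $\theta(1+\bar\theta/4)$, at a distance $D\ge\theta\bar\theta/8$. Each summand has variance at most $\mu\le2\theta+D$. By Chebyshev's inequality, the wrong branch has probability at most
$$\frac{2\theta+D}{nD^2}\le\frac{136}{n\theta\bar\theta^2}\le\frac{136}{K^6}\le16^{-4}.\qquad∎$$

**Proof of Proposition 3.** Let $\Delta_i=\|\mathcal M(u'-u)e_i\|$, so that $\rho_i'\le\rho_i+\Delta_i$ and $\Delta_i\le\rho_i+\rho_i'$. By Cauchy–Schwarz, the potential $\phi'$ after step (a) satisfies
$$\phi_i'\le\tau_i+\Delta_i+\frac{(\rho_i+\Delta_i)^2}{\tau_i+\Delta_i}\le\phi_i+2\Delta_i\le2\phi_i+2\rho_i'.\tag{15}$$

Let $\tau_i'$ be the threshold entering step (b). Either branch multiplies $\phi_i'$ by at most $16$. If $\tau_i'/8<\rho_i'<2\tau_i'$, then $\phi_i'\le10\rho_i'$, so $\phi_i^{\rm new}\le160\rho_i'$. Otherwise Lemma 3 applies, and substituting the correct branch into $\phi$ gives $\phi_i^{\rm new}\le\phi_i'/16+8\rho_i'$. In all cases,
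$$\phi_i^{\rm new}\le\phi_i'/16+160\rho_i'+16\phi_i'\,\mathbb 1\{\text{wrong branch at }i\}.$$
Minkowski's inequality, Lemma 3, (15) and Lemma 2 yield
$$\big(\mathbb E\|\phi^{\rm new}\|^2\big)^{1/2}\le\tfrac18\big(\mathbb E\|\phi'\|^2\big)^{1/2}+160\big(\mathbb E\|\rho'\|^2\big)^{1/2}\le\Big(\frac14+\frac CK\Big)\|\phi\|.$$
We now fix $K$ so that $C/K\le1/4$. ∎

### A.3. From approximate to exact recovery

**Lemma 4.** *For $P_1$ independent signals, with probability at least $1-\delta/8$, the equations $(\mathcal P(\tilde g)y_p)_i=0$, over all $(i,p)$ with $\Omega_{ip}=0$, have solution space $\operatorname{span}(\tilde g_0)$.*

**Proof.** For one input $x$, let $D=\operatorname{diag}(\Omega)$. Its equations read $(I-D)Mx=0$, where $M=\mathcal M(\tilde g\circ\tilde h_0)$. By (2), we must show that the only common solution in $\mathcal L$ is $M=0$.

Let $\mathcal E\subseteq\mathcal L$ be the solution space of the earlier signals, and suppose $m=\dim\mathcal E\ge1$. For the next signal, define $\mathcal T:\mathcal E\to\mathcal E$ by
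$$\mathcal T(M)=\operatorname{Proj}_{\mathcal E}\Pi\big((I-D)Mxx^\top\big).$$
Put $M'=(I-D)MD$. As $M$ has zero diagonal, $\mathbb EM'=\theta\bar\theta M$ and $\mathbb E\|M'\|_F^2=\theta\bar\theta\|M\|_F^2$. In particular, $\mathbb E\operatorname{tr}\mathcal T=\theta\bar\theta m$.

Condition on $\Omega$ and apply the Gaussian case of (8) with $c_{jl}=\Omega_l\Pi(M'e_je_l^\top)$. Here $\sum_jc_{jj}=\Pi(M')$, so (5) gives
$$\mathbb E\big[\|\mathcal T(M)\|_F^2\mid\Omega\big]\le2400\|M'\|_F^2.$$
Summing over an orthonormal basis, $\mathbb E\|\mathcal T\|_F^2\le2400\,\theta\bar\theta m$. Since $|\operatorname{tr}\mathcal T|\le\sqrt{\operatorname{rank}\mathcal T}\,\|\mathcal T\|_F$, Cauchy–Schwarz gives
$$\mathbb E\operatorname{rank}\mathcal T\ge\theta\bar\theta m/2400.$$

The new solution space lies in $\ker\mathcal T$. After $P_1$ signals its expected dimension is therefore at most $N(1-\theta\bar\theta/2400)^{P_1}\le\delta/8$. Markov's inequality finishes the proof. ∎

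The last lemma uses the idea from [11] that mixing sparse random rows enlarges their supports.

**Lemma 5.** *Let $P\ge4q/(\theta\bar\theta)$. Fix a finite family of vectors without zero entries that contains a multiple of $\tilde g_0$. With probability at least $1-\delta/8$, every minimizer of $\|\mathcal P(\tilde g)Y'\|_0$ in this family is exact.*

**Proof.** Write $Y'=H_0X'$, and let $Z_j$ be the support of row $j$ of $X'$. The probability that $Z_l\subseteq Z_j$ for some $l\ne j$ is at most $N^2(1-\theta\bar\theta)^{P/2}\le\delta/8$. Exclude this event.

For each candidate, $W=\mathcal P(w)$ with $w=\tilde g\circ\tilde h_0$ is invertible. Almost surely no Gaussian sum cancels, so row $i$ of $WX'$ has support $\bigcup_{j:W_{ij}\ne0}Z_j$. Choose a permutation $\pi$ with $W_{i\pi(i)}\ne0$ for all $i$. The union contains $Z_{\pi(i)}$, strictly so if row $i$ of $W$ has a second nonzero entry.

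Thus $\|WX'\|_0\ge\|X'\|_0$, and equality forces $W$ to have one nonzero entry in each row and column. The true candidate attains equality, so every minimizer has this form. Then $WW^\top=\mathcal P(w\circ w)$ is diagonal, hence a multiple of $I$ by (2). So $W$ is a multiple of a signed permutation. ∎

**Proof of Theorem 1.** We have $T=O(q)$ and $P_0+2nT+P_1\le Cq/(\theta\bar\theta^2)$. Thus (7) provides enough signals.

*Step 1.* Given $\Omega$, the variable $v_k^\top x$ is Gaussian, with a variance that lies in $[0,1]$ and has mean $\theta$. So $Z=(v_k^\top x)^2$ satisfies $\mathbb EZ=\theta$ and $\mathbb EZ^j\le\theta2^jj!$.

Bernstein's inequality [17, Section 2.8] states that i.i.d. variables with $\mathbb E|Z|^j\le\frac{j!}2\nu c^{j-2}$ for all $j\ge2$ obey
$$\Pr\Big(\Big|\sum_{p\le P_0}(Z_p-\mathbb EZ)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(P_0\nu+ct)}\Big).$$
Take $\nu=8\theta$, $c=2$ and $t=\varepsilon\theta P_0$. Except with probability $2Ne^{-\varepsilon^2\theta P_0/20}\le\delta/4$, every ratio $b_k^2/\tilde h_{0k}^2$ is within $\varepsilon$ of one. Then $u^\star\in[-\varepsilon,\varepsilon]^N$. Condition on such a first batch.

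*Step 2.* The true coefficients satisfy (6), so $\operatorname{sign}(\tilde h_0)\in\mathcal S$ in both cases of the theorem.

To count feasible prefixes of length $k$, choose for each a witness $((\Psi_Lh)_j/b_j)_{j\le k}$. The witnesses lie in a space of dimension at most $L$. In the $\ell_\infty$ norm they have size at most $e^\varepsilon$ and mutual distances at least $2e^{-\varepsilon}$. The open balls of radius $e^{-\varepsilon}$ around them are thus disjoint and lie in a ball of radius $e^\varepsilon+e^{-\varepsilon}$. Comparing volumes bounds their number by $(1+e^{2\varepsilon})^L\le3^L$. Each prefix has two extensions to test, which gives the stated count of linear programs.

*Step 3.* Consider the true sign vector, for which (11) holds. Initially $\phi_i\le4\varepsilon\le\bar\theta$. By Proposition 3 and (12), after $T$ rounds
$$\mathbb E\|M\|_F^2\le4^{-T}N\bar\theta^2.$$
In step (c), (13) shows that some entry with $\Omega_{ip}=1$ has $|z_{ip}|\le\vartheta$ with probability at most $NP_1\theta\vartheta=\delta/8$. By Markov's inequality, some entry with $\Omega_{ip}=0$ has $|z_{ip}|>\vartheta$ with probability at most
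$$\frac{P_1\theta\bar\theta\,\mathbb E\|M\|_F^2}{\vartheta^2}\le\frac\delta8\,4^{-T}\Big(\frac{8N\theta\bar\theta P_1}{\delta}\Big)^3\le\frac\delta8.$$
Outside these events, the system in (c) is the one in Lemma 4. Except with a further probability $\delta/8$, a multiple of $\tilde g_0$ becomes a candidate.

*Step 4.* The candidates are independent of $Y'$, so Lemma 5 applies. The total failure probability is at most $\delta/4+4\cdot\delta/8<\delta$. The cost follows by counting the steps, with $T$ quadratic programs for each sign vector. ∎

## Appendix B. Proof of Theorem 2

(i) For every subset of the entries of the first $P_1$ signals, solve the system that sets those entries of $\mathcal P(\tilde g)Y$ to zero. Whenever the solutions form a line spanned by a vector without zero entries, keep that vector. By Lemma 4, the true zero set contributes a multiple of $\tilde g_0$ with probability at least $1-\delta/8$. Apply Step 4 and Lemma 5 to this finite family.

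(ii) We use twin nodes, whose eigenvectors were noted in [3]. Let $m=\lfloor(N-1)/2\rfloor$. For $j\le m$, join nodes $2j-1$ and $2j$ by an edge of weight $j$. Join node $N$ to every other node by an edge of weight $1/(2N)$. Let $S$ be the adjacency matrix.

The vector $f_j=(e_{2j-1}-e_{2j})/\sqrt2$ is an eigenvector with eigenvalue $-j$. On the orthogonal complement of all the $f_j$, the matching contributes a positive semidefinite matrix and the star has norm below one. So $-j$ is a simple eigenvalue, and $f_jf_j^\top$ is a polynomial in $S$.

Draw $\alpha_1,\dots,\alpha_m$ independently and uniformly from $[1,1+\eta]$, and set
$$H_0=I+\sum_{j\le m}(\alpha_j-1)f_jf_j^\top.$$
An exact $\hat g$ determines every $\alpha_j$, since $|\hat g|$ is proportional to $\tilde g_0$ and the response at the largest eigenvalue is one.

Let $\mathcal A_j$ be the event that no input is nonzero at exactly one node of pair $j$. These events are independent, each with probability $p=(1-2\theta\bar\theta)^P$. Only the observations on pair $j$ depend on $\alpha_j$. Given a support $\Omega$ in $\mathcal A_j$, each of them is either identically zero or a nondegenerate bivariate Gaussian. The posterior of $\alpha_j$ given $(Y,\Omega)$ then has a density, so exact recovery has conditional probability zero.

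Averaging over the filter gives $1-\delta\le(1-p)^m\le e^{-mp}$. Hence $mp\le2\delta$. Since $2\theta\bar\theta\le1/2$, we also have $p\ge e^{-4\theta\bar\theta P}$, and the bound follows. ∎

## Appendix C. Proof of Proposition 1

We may assume $\theta N\ge1$. Let $\beta=\sqrt{2/\pi}$ and $c=\mathbf 1^\top\tilde g_0$, and choose $k$ with $\tilde g_{0k}\ge c/2$.

The cost of $\tilde g_0$ in (3) is $\|X_0\|_{1,1}$. It has mean $\beta\theta NP$ and variance at most $\theta NP$. By Chebyshev's inequality, it is below $\beta\theta NP/2$ with probability at most $2\pi/(\theta NP)$.

The feasible point $ce_k$ has cost $(c/\tilde g_{0k})\|v_k\|_1\|X_0^\top v_k\|_1$, whose mean is at most $2P\sqrt{\theta N}$. By Markov's inequality, this cost reaches $\beta\theta NP/2$ with probability at most $4/(\beta\sqrt{\theta N})$.

Outside these two events $\tilde g_0$ is not optimal. Their probabilities sum to at most $12/\sqrt{\theta N}$. ∎
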